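\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Bo}{\mathbb{B}}
\newcommand{\Bi}{\mathbb{B}^{\infty}}
\newcommand{\HA}{\mathbf{F}_{\omega^\omega}}
\newcommand{\sci}[2]{\langle #1\mid #2\rangle}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\sub}{\mathrm{sub}}

\title{Implication of Saturated Conditional Independence\\
with Infinite Weights Is Hyper-Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the implication problem for saturated conditional independence
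atoms in finite teams annotated by elements of a semiring. Over a positive,
commutative, and multiplicatively cancellative semiring $K$, this problem is
known to be finitely axiomatizable and solvable in polynomial time. We
determine what happens when cancellativity is lost by adjoining one element
$\infty$ to such a $K$, as in $\mathbb{N}\cup\{\infty\}$ or $[0,\infty]$.
The problem remains decidable and independent of $K$, but it becomes complete
for the hyper-Ackermannian class $\HA$, with or without functional
dependencies. The same holds over the lineage semirings of data provenance.
In particular, the problem is not primitive recursive, and no axiomatization
of bounded arity that keeps the set of variables fixed is sound and complete
for it. Our smallest example has three elements. Apart from multiplicative
cancellativity, it satisfies every hypothesis of Hirvonen's polynomial-time
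results on saturated conditional independence with unary inclusion and
marginal identity atoms.
\end{abstract}

\section{Introduction}

A conditional independence statement is \emph{saturated} if it mentions every
variable under consideration. Saturated conditional independence atoms (SCIs)
are the multivalued dependencies of database theory, and they underlie
undirected graphical models in statistics. They are also the standard
tractable fragment of conditional independence. General implication is
undecidable both for relations \cite{herrmann} and for probability
distributions \cite{ky,li}, but implication of SCIs is the same in the two
settings, has a finite axiomatization, and can be decided in polynomial time
\cite{beeri,bfh,gp}.

Semiring semantics explains this agreement. A $K$-team is a relation whose
tuples carry weights from a semiring $K$ \cite{barlag,gkt}, and conditional
independence is an equation between products of marginal weights. Hannula
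\cite{hannula} proved that the classical theory of SCIs and functional
dependencies (FDs) holds over every positive, commutative, and
multiplicatively cancellative semiring. Hirvonen \cite{hirvonen} added unary
inclusion dependencies (UINDs) or unary marginal identities (UMIs), and
obtained complete axiomatizations and polynomial-time algorithms when the
semiring is moreover idempotent and totally zero-min ordered. The first open
question of \cite{hirvonen} asks whether the assumptions of such results can
be relaxed.

We show that multiplicative cancellativity cannot be dropped, even at the
price of different axioms and much slower algorithms. In
\cite{hannula,hirvonen}, this assumption serves to make the usual axioms
sound. One might therefore expect that without it, some weaker but equally
manageable list of axioms takes over. We consider the most familiar way in
which cancellativity fails, namely the presence of an infinite weight. Let
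$K^\infty$ be the result of adjoining $\infty$ to a positive, commutative,
and multiplicatively cancellative semiring $K$. Our main result (Theorem
\ref{main}) is that \emph{the implication problems for SCIs and for FDs+SCIs
over $K^\infty$ are $\HA$-complete}. They are thus decidable, but not within
any primitive recursive, or even multiply recursive, time bound. For the
Boolean semiring $\Bo$, the semiring $\Bi$ has three elements and meets all
the other assumptions listed above. Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c|c}
Implication problem & Semiring & Prim.\ rec.\ axioms & Complexity\\
\hline
SCI, FD+SCI & $K$ & yes \cite{hannula} & in \textsf{P} \cite{hannula}\\
SCI, FD+SCI & $K^\infty$, lineage & no ($\star$) & $\HA$-complete ($\star$)\\
FD+UIND+SCI, FD+UMI+SCI & $\Bo$ & yes \cite{hirvonen} &
   in \textsf{P} \cite{hirvonen}\\
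FD+UIND+SCI, FD+UMI+SCI & $\Bi$ & no ($\star$) & $\HA$-hard ($\star$)\\
\hline
\end{tabular}
\caption{Here $K$ is positive, commutative, and multiplicatively
cancellative. The third column tells whether some primitive recursive set of
rules is sound and complete for deductions that keep the set of variables
fixed. Entries marked ($\star$) are proved in this paper.}
\label{tab}
\end{table}

The closest earlier result that we know of is Hannula's example of a
non-cancellative semiring over which a lossless decomposition does not entail
independence \cite{hannula}. We are not aware of earlier complexity bounds
for SCI implication over the semirings considered here. The undecidability
results cited above use unsaturated atoms, and our lower bound has a
different source. An SCI forces certain marginals to be infinite without
saying which tuple carries the infinite weight, and we use this freedom to
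simulate lossy channel systems. Their complexity was determined by Chambart
and Schnoebelen \cite{cs}. Lossy machines have been used for lower bounds in
many other settings, including products of modal logics \cite{gkwz} and query
answering under existential rules \cite{fgm}. For the upper bound, we give a
complete calculus whose judgements are Mazurkiewicz traces instead of atoms.
It uses several classical tools, which are credited where they appear.

\section{Preliminaries}

This section fixes the notation for semirings and teams, and states the two
results from complexity theory on which we rely.

\subsection{Semirings}

All semirings in this paper are commutative, satisfy $0\neq1$, and are
\emph{positive}: $k+k'=0$ only if $k=k'=0$, and $kk'=0$ only if $k=0$ or
$k'=0$. We say \emph{cancellative} for multiplicatively cancellative, meaning
that $hk=hk'$ and $h\ne0$ imply $k=k'$.

\begin{definition}
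For a semiring $K$, the semiring $K^\infty$ extends $K$ by a new element
$\infty$ such that $k+\infty=\infty$ for all $k$, $k\cdot\infty=\infty$ for
all $k\neq0$, and $0\cdot\infty=0$.
\end{definition}

\begin{example}\label{examples}
Our main result applies to the following semirings.
\begin{itemize}
\item[(i)] The semiring $\mathbb{N}^\infty$ of bag semantics for recursive
queries \cite{gkt}, and the semiring $[0,\infty]$ of measure theory.
\item[(ii)] The tropical semiring completed by the cost $-\infty$.
\item[(iii)] The semiring $\Bi=\{0,1,\infty\}$. It is idempotent, and
$0<1<\infty$ is a total order compatible with both operations. Hence it is
totally zero-min ordered in the sense of \cite{hirvonen}.
\item[(iv)] The \emph{lineage semiring} $\Lin(T)$ over a nonempty set $T$ of
tokens (see \cite{green}). It consists of a zero element and the subsets of
$T$, on which both operations are union. With one token it is isomorphic to
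$\Bi$.
\end{itemize}
\end{example}

\subsection{Teams and Dependencies}

Let $D$ be a finite set of variables. We write $UV$ for the union of
$U,V\subseteq D$. A \emph{$K$-team} is a function $\X\colon A^D\to K$, where
$A$ is a finite set of values, and its \emph{support} is the set of
assignments of nonzero weight. For assignments $s$ and $s'$, let $s\sim_V s'$
mean that they agree \emph{outside} $V$, and put
$\X_V(s)=\sum_{s'\sim_V s}\X(s')$.

An FD $X\to Y$ holds in $\X$ if any two assignments in the support that agree
on $X$ also agree on $Y$. For disjoint $Y,Z\subseteq D$, we write $\sci YZ$
for the SCI stating that $Y$ and $Z$ are independent given all the remaining
variables. It holds in $\X$ if
\begin{equation}\label{eq}
\X(s)\cdot\X_{YZ}(s)=\X_Y(s)\cdot\X_Z(s)\qquad\text{for all }s\in A^D.
\end{equation}
We write $\Sigma\models_K\tau$ if every $K$-team over $D$ that satisfies the
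atoms of $\Sigma$ satisfies $\tau$. The input of the implication problem
consists of $D$, a finite set $\Sigma$, and $\tau$.

\begin{remark}
In \cite{hirvonen}, an SCI $Y\perp_X Z$ may have overlapping arguments. Let
$O=Y\cap Z$. By positivity, such an atom is equivalent to the conjunction of
$X\to O$ and $\sci{Y\setminus XO}{Z\setminus XO}$. Our upper bound includes
FDs and therefore covers these atoms. The lower bound does not need them.
\end{remark}

\subsection{Fast-Growing Complexity}

Let $F_{\omega^\omega}$ be the function at level $\omega^\omega$ of the
fast-growing hierarchy. The class $\HA$ consists of the problems decidable in
time $F_{\omega^\omega}(p(n))$ for some multiply recursive function $p$, and
hardness refers to multiply recursive reductions. The class is unaffected by
an elementary overhead in running time, and no $\HA$-hard problem is multiply
recursive \cite{schmitz}.

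A \emph{subword} is obtained from a word by deleting letters. A \emph{lossy
channel system} \cite{aj} is a finite automaton with finitely many FIFO
channels, which are initially empty. A transition writes a given letter to
the back of a channel, or reads and removes a given letter from its front. At
any time, the content of a channel may be replaced by a subword.

\begin{theorem}[\cite{cs}; see also \cite{schmitz}]\label{lcs}
It is $\HA$-hard to decide whether a given lossy channel system can reach a
given control state.
\end{theorem}

\begin{theorem}[{\cite[Section 5]{ss} with \cite[Section 4.1.2]{schmitz}}]
\label{length}
There is a multiply recursive function $p$ with the following property. If
$w_0,\dots,w_\ell$ are words over an alphabet of at most $k$ letters,
$|w_i|<2^ik$ for all $i$, and no $w_i$ is a subword of a later $w_j$, then
$\ell\le F_{\omega^\omega}(p(k))$.
\end{theorem}

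\section{Implication Problems with Infinite Weights}

In this section, we describe $\Bi$-teams combinatorially and show that all
the semirings of interest have the same implication problem as $\Bi$.

\subsection{Marked Relations}

\begin{definition}
A \emph{marked relation} is a pair $(R,M)$, where $R$ is a possibly infinite
set of assignments and $M\subseteq R$. For $s\in R$, let
$[s]_V=\{s'\in R:s'\sim_V s\}$. The pair satisfies an FD if $R$ does. It
satisfies $\sci YZ$ if the following conditions hold.
\begin{itemize}
\item[(S1)] If $s,s'\in R$ and $s\sim_{YZ}s'$, then $s\sim_Y s''\sim_Z s'$
for some $s''\in R$.
\item[(S2)] If $s\in R$ and $[s]_{YZ}$ meets $M$, then $[s]_Y$ or $[s]_Z$
meets $M$.
\end{itemize}
\end{definition}

Condition (S1) is the usual multivalued dependency: each class $[s]_{YZ}$ is
a rectangle. Condition (S2) says that if the rectangle contains a mark, then
all its rows or all its columns do.

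\begin{lemma}\label{marked}
Let $\X$ be a $\Bi$-team with support $R$, and let $M=\X^{-1}(\infty)$. Then
$\X$ and $(R,M)$ satisfy the same FDs and SCIs.
\end{lemma}
\begin{proof}
This is clear for FDs. The left side of \eqref{eq} is nonzero iff $s\in R$.
The right side is nonzero iff $s'\sim_Y s\sim_Z s''$ for some $s',s''\in R$.
Hence the two sides vanish at the same assignments iff (S1) holds. For
$s\in R$, the left side is $\infty$ iff $[s]_{YZ}$ meets $M$, and the right
side is $\infty$ iff $[s]_Y$ or $[s]_Z$ does.
\end{proof}

From now on, we identify $\Bi$-teams with finite marked relations. The
$\Bo$-teams are those with $M=\emptyset$.

\begin{example}
Let $D=\{x,y,z\}$ and $R=\{0,1\}^D$, and mark the assignments with $x=1$ or
$y=z=1$. Then $\sci{xy}{z}$ holds, since every class $[s]_{xy}$ contains a
mark. The atom $\sci yz$ violates (S2) at the all-zero assignment. Thus the
weak union axiom is unsound over $\Bi$.
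\end{example}

\subsection{Letters}

Fix a finite set $\Sigma$ of FDs and SCIs. A nonempty set $U\subseteq D$ is a
\emph{letter} if
\begin{itemize}
\item[(a)] for each $\sci YZ\in\Sigma$ with $U\subseteq YZ$, we have
$U\subseteq Y$ or $U\subseteq Z$, and
\item[(b)] for each FD $X\to Y$ in $\Sigma$ with $U\cap X=\emptyset$, we have
$U\cap Y=\emptyset$.
\end{itemize}
Letters are the disagreement sets of the two-tuple relations satisfying
$\Sigma$, which are familiar from \cite{sdpf}. Let $\Gamma$ be the set of
letters and $\Gamma_V$ the set of letters contained in $V$. By (a),
$\Gamma_{YZ}$ is the disjoint union of $\Gamma_Y$ and $\Gamma_Z$ whenever
$\sci YZ\in\Sigma$. An atom $\sci YZ$ \emph{separates} two sets if one is
contained in $Y$ and the other in $Z$.

For each $V\subseteq D$, we fix a word $\widehat V\in\Gamma_V^*$ of length at
most $|V|$. It is empty if $V=\emptyset$, and it is the one-letter word $V$
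if $V\in\Gamma$. Otherwise, choose an atom for which $V$ violates (a) or (b).
In the first case put $\widehat V=\widehat{V\cap Y}\cdot\widehat{V\cap Z}$,
and in the second put $\widehat V=\widehat{V\setminus Y}$.

\begin{lemma}\label{paths}
Let $(R,M)$ satisfy $\Sigma$, and restrict all the relations $\sim_V$ to $R$.
\begin{itemize}
\item[(i)] If an atom of $\Sigma$ separates $U$ and $U'$, then
${\sim_U}\circ{\sim_{U'}}={\sim_{U\cup U'}}={\sim_{U'}}\circ{\sim_U}$.
\item[(ii)] If $\widehat V=U_1\cdots U_k$, then
${\sim_V}={\sim_{U_1}}\circ\dots\circ{\sim_{U_k}}$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), let $U\subseteq Y$, $U'\subseteq Z$, and $s\sim_{U\cup U'}s'$. The
assignment $s''$ of (S1) agrees with $s'$ on $Y$ and with $s$ elsewhere, so
$s\sim_U s''\sim_{U'}s'$. Exchanging $s$ and $s'$ gives the other order, and
the reverse inclusions are trivial. Item (ii) follows by induction on $|V|$.
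If $V$ violates (a), use (i). If $V$ violates (b), the FD gives
${\sim_V}={\sim_{V\setminus Y}}$.
\end{proof}

\begin{theorem}\label{transfer}
Let $K$ be a cancellative semiring, $T$ a nonempty set, and
$\Sigma\cup\{\tau\}$ a set of FDs and SCIs. Then
$\Sigma\models_{K^\infty}\tau$, $\Sigma\models_{\Lin(T)}\tau$, and
$\Sigma\models_{\Bi}\tau$ are equivalent.
\end{theorem}
\begin{proof}
Applying to the weights a homomorphism that sends only $0$ to $0$ preserves
the support and every SCI. Each token of $T$ gives such a homomorphism
$\Lin(T)\to\Bi$, which sends a set to $\infty$ if it contains the token and
to $1$ otherwise. These homomorphisms separate the elements of $\Lin(T)$, so
an atom holds in a $\Lin(T)$-team iff it holds in all its images. Since $\Bi$
also embeds in $\Lin(T)$, the last two statements are equivalent.

Let $h\colon K^\infty\to\Bi$ fix $0$ and $\infty$ and send all other elements
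to $1$. It is a homomorphism by positivity. Suppose that a finite $(R,M)$
satisfies $\Sigma$ but not $\tau$. Let $\X$ be the $K^\infty$-team with
weight $\infty$ on $M$, weight $1$ on $R\setminus M$, and support $R$. Its
image is $(R,M)$, so it violates $\tau$. For an SCI of $\Sigma$, the two
sides of \eqref{eq} have the same image under $h$. If this image is $0$ or
$\infty$, they are equal. Otherwise $[s]_{YZ}$ is an unmarked rectangle, and
both sides are sums of $|[s]_{YZ}|$ copies of $1$. Hence $\X$ satisfies
$\Sigma$.

Conversely, assume $\Sigma\models_{\Bi}\tau$, and let $\X$ be a
$K^\infty$-team satisfying $\Sigma$. Its image $(R,M)$ satisfies $\tau$. This
suffices if $\tau$ is an FD, so let $\tau=\sci{Y_0}{Z_0}$. Call an atom
$\sci YZ\in\Sigma$ \emph{inner} if $\Gamma_{YZ}\subseteq\Gamma_{Y_0Z_0}$.

\smallskip\noindent\emph{Claim. Any two letters $U\in\Gamma_{Y_0}$ and
$U'\in\Gamma_{Z_0}$ are separated by an inner atom.}

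Suppose that $U$ and $U'$ are not. For $S\subseteq\Gamma$, define
$s_S(x)=\{V\in S:x\in V\}$. Then $s_S\sim_V s_{S'}$ iff the symmetric
difference of $S$ and $S'$ lies in $\Gamma_V$. By (a) and (b), the set of all
$s_S$ satisfies the FDs of $\Sigma$ and (S1) for its SCIs. Mark $s_S$ if
$U,U'\in S$ or $S\not\subseteq\Gamma_{Y_0Z_0}$. We check (S2) for
$\sci YZ\in\Sigma$. If the atom is not inner, then adding a suitable letter
of $\Gamma_Y\cup\Gamma_Z$ to any $S$ produces a mark. Suppose that it is
inner, $s_S$ is unmarked, and $[s_S]_{YZ}$ contains a mark. Then the letters
of $\{U,U'\}\setminus S$ lie in $\Gamma_Y\cup\Gamma_Z$. By assumption they
lie on the same side, and adding them to $S$ produces a mark. Thus $\Sigma$
holds, whereas $\tau$ violates (S2) at $s_\emptyset$. This contradiction
proves the claim.

\smallskip
It remains to verify \eqref{eq} for $\tau$ at an assignment $s\in R$ whose
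rectangle $C=[s]_{Y_0Z_0}$ is unmarked. Write the elements of $C$ as pairs of
values on $Y_0$ and $Z_0$. Let $s=(y,z)$, and let $(y',z')\in C$. By Lemma
\ref{paths}(ii), there are sequences $y=y_0,\dots,y_m=y'$ and
$z=z_0,\dots,z_n=z'$ with all $(y_i,z_j)\in C$, in which consecutive terms
differ only within one letter of $\Gamma_{Y_0}$ or $\Gamma_{Z_0}$,
respectively. Put $k_{ij}=\X(y_i,z_j)\in K\setminus\{0\}$.

Consider four assignments given by two consecutive values of $i$ and two
consecutive values of $j$. Take an inner atom $\sci YZ$ separating the two
letters involved. The four assignments lie in one $YZ$-class. By Lemma
\ref{paths}(ii), this class is contained in $C$, so it has a weight
$c\in K\setminus\{0\}$. On these four assignments, \eqref{eq} expresses
$k_{ij}c$ as a function of $i$ times a function of $j$. Cancelling $c^2$, we
get $k_{i-1,j-1}k_{ij}=k_{i-1,j}k_{i,j-1}$. In the group of fractions of
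$K\setminus\{0\}$, the ratio $k_{ij}/k_{i-1,j}$ is therefore independent of
$j$. It follows that
\[
\X(y,z)\,\X(y',z')=\X(y',z)\,\X(y,z').
\]
Summing over $(y',z')\in C$ gives \eqref{eq}.
\end{proof}

\section{A Complete Calculus}\label{calculus}

We now characterize implication over $\Bi$. If $(R,M)$ satisfies $\Sigma$,
then so does $(R,\emptyset)$. Hence an FD, or condition (S1) for an SCI,
follows from $\Sigma$ over $\Bi$ iff the atom follows over $\Bo$. What
remains is condition (S2). Throughout this section, we fix $\Sigma$ and
$\tau=\sci{Y_0}{Z_0}$.

\subsection{Traces and Rules}

Say that two letters \emph{commute} if some atom of $\Sigma$ separates them.
No letter commutes with itself. A \emph{trace} is a word over $\Gamma$, taken
up to swaps of adjacent commuting letters. Juxtaposition of traces and
letters denotes concatenation.

We use the basic theory of traces \cite{traces}. The positions of a trace are
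partially ordered, the order being generated by the pairs of positions with
non-commuting letters. The prefixes of a trace correspond to its downward
closed sets of positions. The union of several such sets represents the least
upper bound of the corresponding prefixes in the prefix order of all traces.
Write $u\preceq t$ if $u$ is obtained from $t$ by deleting positions. This
does not depend on the word chosen to represent $t$.

For $V\subseteq D$, let $t/V$ be the least prefix of $t$ that contains all
positions whose letter is not in $\Gamma_V$. This operation has the following
properties.
\begin{itemize}
\item[(T1)] We have $t=(t/V)r$ for some $r\in\Gamma_V^*$, and $(tr)/V=t/V$
for every $r\in\Gamma_V^*$.
\item[(T2)] The trace $t/V$ is the least upper bound of the traces
$t/(D\setminus\{x\})$ with $x\notin V$.
\item[(T3)] If $u\preceq t$, then $u/V\preceq t/V$.
\end{itemize}
The first two are immediate from the definition. For (T3), use (T1) to write
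$u=u'r'$ with $u'\preceq t/V$ and $r'\in\Gamma_V^*$. Then
$u/V=u'/V\preceq u'$.

\begin{definition}
The \emph{derivable} traces are generated by two rules.
\begin{itemize}
\item[(D1)] Every trace in $\Gamma_{Y_0}^*\cup\Gamma_{Z_0}^*$ is derivable.
\item[(D2)] If $\sci YZ\in\Sigma$ and both $(t/YZ)\widehat Y$ and
$(t/YZ)\widehat Z$ are derivable, then so is $t$.
\end{itemize}
The \emph{rank} of a derivable trace is the least height of a derivation of
it. The \emph{goal} is $g=\widehat{Y_0Z_0}$.
\end{definition}

Intuitively, a trace describes the walks that start where $\tau$ fails, and
it is derivable if none of these walks can end at a mark.

\begin{lemma}\label{mono}
If $t$ is derivable and $u\preceq t$, then $u$ is derivable, and its rank is
at most that of $t$.
\end{lemma}
\begin{proof}
Use induction on the rank. The traces of (D1) are closed under deletion. In
the case of (D2), property (T3) gives
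$(u/YZ)\widehat Y\preceq(t/YZ)\widehat Y$, and likewise for $Z$.
\end{proof}

\subsection{Soundness and Completeness}

\begin{lemma}\label{sound}
If some marked relation, finite or infinite, satisfies $\Sigma$ and violates
(S2) for $\tau$, then $g$ is not derivable.
\end{lemma}
\begin{proof}
Let $(R,M)$ violate (S2) at $s_0$. For $t=U_1\cdots U_k$, let $N(t)$ be the
set of endpoints of the walks $s_0\sim_{U_1}s_1\sim_{U_2}\dots\sim_{U_k}s_k$
in $R$. This is well defined by Lemma \ref{paths}(i). We show by induction
that $N(t)\cap M=\emptyset$ for every derivable $t$.

For (D1), the set $N(t)$ lies in $[s_0]_{Y_0}$ or $[s_0]_{Z_0}$. For (D2),
put $p=t/YZ$, and suppose that $m\in N(t)\cap M$. By (T1), $m\sim_{YZ}s$ for
some $s\in N(p)$. By (S2), $[s]_Y$ or $[s]_Z$ meets $M$. By Lemma
\ref{paths}(ii), these classes lie in $N(p\widehat Y)$ and $N(p\widehat Z)$,
which contradicts the induction hypothesis. Finally, $N(g)=[s_0]_{Y_0Z_0}$
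meets $M$, so $g$ is not derivable.
\end{proof}

For the converse, we turn traces into assignments. The value of a variable is
its local view of the trace, as in Zielonka's asynchronous automata
\cite{zielonka}. Finiteness comes from a version of Simon's congruence
\cite{simon}.

\begin{lemma}\label{complete}
If $g$ is not derivable, then some finite marked relation satisfies $\Sigma$
and violates (S2) for $\tau$.
\end{lemma}
\begin{proof}
The set $L$ of underivable traces is upward closed under $\preceq$ by Lemma
\ref{mono}. By Higman's lemma \cite{higman}, it has finitely many minimal
elements. Let $n$ bound their lengths. Put
$\sub(t)=\{u:u\preceq t,\ |u|\le n\}$, and write $t\equiv t'$ if
$\sub(t)=\sub(t')$. Then $L$ is a union of $\equiv$-classes. Moreover,
$t\equiv t'$ implies $tr\equiv t'r$, because $u\preceq tr$ iff $u=u_1u_2$
with $u_1\preceq t$ and $u_2\preceq r$.

The \emph{history} of a position is the least prefix containing it. It has
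the form $pU$, where $U$ is the letter at that position. Call the position
\emph{useful} if $pU\not\equiv p$, and let $E$ be the set of traces all of
whose positions are useful. In a trace of $E$, the positions with a given
letter form a chain, along which the sets $\sub$ of the histories strictly
increase. The length of such a chain is bounded by the number of traces of
length at most $n$, so $E$ is finite. We need two further properties.
\begin{itemize}
\item[(E1)] If every letter of $y$ commutes with every letter of $z$, then
$pyz\in E$ iff $py,pz\in E$.
\item[(E2)] For $t\in E$ and any trace $r$, there is $r'\preceq r$ with
$tr'\in E$ and $tr'\equiv tr$.
\end{itemize}
Property (E1) holds because $py$ and $pz$ are prefixes of $pyz$ that together
contain all its positions. For (E2), it suffices by induction to treat a
single letter $r=U$. If $tU\in E$, take $r'=U$. Otherwise the new position is
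not useful. Let $pU$ be its history, and write $t=pq$, so that $tU=pUq$. Then
$tU\equiv pq=t$, and we take $r'$ empty.

For $t\in E$, define the assignment $s_t$ by $s_t(x)=t/(D\setminus\{x\})$. By
(T1) and (T2),
\begin{equation}\label{views}
s_t\sim_V s_{t'}\quad\text{iff}\quad t/V=t'/V .
\end{equation}
Taking $V=\emptyset$ shows that $t\mapsto s_t$ is injective. Let
$R=\{s_t:t\in E\}$ and $M=\{s_t:t\in E\cap L\}$.

Let $X\to Y$ be in $\Sigma$. If $s_t$ and $s_{t'}$ agree on $X$, then $t$ and
$t'$ extend a common prefix by letters disjoint from $X$. By (b), these
letters are disjoint from $Y$, so $s_t$ and $s_{t'}$ agree on $Y$.

Let $\sci YZ\in\Sigma$ and $s_t\sim_{YZ}s_{t'}$, and put $p=t/YZ=t'/YZ$. Since
$\Gamma_{YZ}=\Gamma_Y\cup\Gamma_Z$, we can write $t=pyz$ and $t'=py'z'$ with
$y,y'\in\Gamma_Y^*$ and $z,z'\in\Gamma_Z^*$. By (E1), $py'z\in E$, and this
trace witnesses (S1). For (S2), suppose in addition that $t'\in L$. By (D2),
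$p\widehat Y$ or $p\widehat Z$ is in $L$, say the former. Then
$t\widehat Y\in L$ by upward closure. By (E2), $tr'\in E\cap L$ for some
$r'\in\Gamma_Y^*$. Hence $[s_t]_Y$ meets $M$.

Finally, consider the empty trace $\varepsilon\in E$. By \eqref{views} and
(D1), the classes $[s_\varepsilon]_{Y_0}$ and $[s_\varepsilon]_{Z_0}$ are
unmarked. Since $g\in L$, property (E2) provides a mark in
$[s_\varepsilon]_{Y_0Z_0}$.
\end{proof}

The two lemmas give the following theorem.

\begin{theorem}\label{char}
Let $\Sigma$ be a set of FDs and SCIs, and let $\tau$ be an SCI. Then
$\Sigma\models_{\Bi}\tau$ iff $\Sigma\models_{\Bo}\tau$ and $g$ is derivable.
Moreover, if an infinite marked relation satisfies $\Sigma$ and violates (S2)
for $\tau$, then $\Sigma\not\models_{\Bi}\tau$.
\end{theorem}

\section{Complexity Results}

We first read off the upper bound from the calculus. The lower bound then
takes two steps: SCIs can express certain systems of inclusions between sets
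of assignments, and these systems can simulate lossy channels.

\subsection{The Upper Bound}

The proof is the usual argument by bad sequences, as in \cite{schmitz,ss}.

\begin{proposition}\label{upper}
The implication problem for FDs+SCIs over $\Bi$ is in $\HA$.
\end{proposition}
\begin{proof}
Implication over $\Bo$ is in polynomial time \cite{beeri}, so by Theorem
\ref{char} it suffices to decide whether $g$ is derivable. Suppose that $g$
has rank $\ell$. Following premises of maximal rank in derivations of least
height, we obtain traces $g=t_0,\dots,t_\ell$ such that $t_i$ has rank
$\ell-i$ and $|t_{i+1}|\le|t_i|+|D|$. By Lemma \ref{mono},
$t_i\not\preceq t_j$ for $i<j$. Words representing these traces satisfy the
hypotheses of Theorem \ref{length} with $k=2^{|D|}$. Therefore
$\ell\le F_{\omega^\omega}(p(2^{|D|}))$. All derivations up to this height
can be searched in time elementary in the bound and the input size.
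\end{proof}

\subsection{Constraint Systems}

For a relation $B$ over a set $W$ of variables, $U\subseteq W$, and
$N\subseteq B$, let $\Diamond_UN$ be the set of those $w\in B$ for which
$w\sim_U w'$ for some $w'\in N$.

\begin{definition}
A \emph{constraint system} consists of a finite set $W$ of variables, a
finite set $Q$ of states, two states $p_0,f\in Q$, and a finite set $\Delta$
of rules. A \emph{rule} is a tuple $\delta=(p,q,U,V)$, where $p\neq q$ are
states and $U,V\subseteq W$ are disjoint. We call $p$ its \emph{source}, and
require that some rule has a source other than $p_0$.

A \emph{solution} consists of a possibly infinite relation $B$ over $W$, an
element $w_0\in B$, and sets $M_q\subseteq B$ for $q\in Q$, such that
$M_{p_0}\ne\emptyset$, $w_0\notin M_f$, and for each rule $(p,q,U,V)$, the
relation $B$ satisfies (S1) for $\sci UV$ and
\begin{equation}\label{rule}
\Diamond_{UV}M_p\subseteq\Diamond_V(M_p\cap M_q).
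\end{equation}
\end{definition}

A marked relation has only one set of marks, whereas a solution has one for
each state. We tell these sets apart by additional variables.

\begin{lemma}\label{encode}
From a constraint system, one can construct in polynomial time a set
$\Sigma\cup\{\tau\}$ of SCIs such that the system has a solution iff
$\Sigma\not\models_{\Bi}\tau$.
\end{lemma}
\begin{proof}
Let $I$ be the disjoint union of $Q$, $\Delta$, and one more index $e$.
Introduce \emph{control variables} $a_k$ and $b_k$ for each $k\in I$. Put
$C_a=\{a_k:k\in I\}$, $C_b=\{b_k:k\in I\}$, and $D=C_a\cup C_b\cup W$. Let
$\pi(k)=\{a_k,b_k\}$ and $\pi(k,l)=\pi(k)\cup\pi(l)$. An index $k$ is
\emph{on} in an assignment if both $a_k$ and $b_k$ have the value $0$, and
\emph{off} otherwise. Define
\[
\tau=\sci{C_a}{C_b\cup W},
\]
and let $\Sigma$ consist of the following atoms.
\begin{itemize}
\item[(A1)] $\sci{H}{D\setminus H}$, where $H$ consists of a single control
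variable or $H=\pi(e,p_0)$.
\item[(A2)]
$\sci{C_a\setminus\pi(\delta,p)}{(C_b\setminus\pi(\delta,p))\cup W}$, for each
rule $\delta$ with source $p$.
\item[(A3)] $\sci{C_a\setminus\pi(e,f)}{C_b\setminus\pi(e,f)}$.
\item[(A4)] $\sci{Y_\delta}{Z_\delta}$, for each rule $\delta=(p,q,U,V)$,
where $J=I\setminus\{e,p,q,\delta\}$ and
\[
Y_\delta=\pi(q)\cup\{a_k:k\in J\}\cup U,\qquad
Z_\delta=\pi(\delta)\cup\{b_k:k\in J\}\cup V.
\]
\end{itemize}
The variables outside $Y_\delta Z_\delta$ are those of $\pi(e,p)$ and
$W\setminus UV$.

\medskip\noindent\textbf{From a counterexample to a solution.}
Let $(R,M)$ satisfy $\Sigma$ but not $\tau$, and let $B$ be the projection of
$R$ to $W$. By (S1) for the atoms (A1), $R$ is the Cartesian product of $B$
and the value sets of the individual control variables. Thus $\tau$ satisfies
(S1), and it must violate (S2) at some $s_0\in R$. After renaming the values
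of each control variable, we may assume that $s_0=(\bar0,w_0)$ with
$w_0\in B$. Then $M\ne\emptyset$, but no marked assignment agrees with $s_0$
on $C_a$, and none agrees with it on $C_b\cup W$. Define
\[
M_q=\{m{\restriction}W: m\in M,\text{ and $e$ and $q$ are on in $m$}\}.
\]

For each atom $\sci YZ$ of (A2) or (A3), we have $Y\subseteq C_a$ and
$Z\subseteq C_b\cup W$. Hence $[s_0]_Y$ and $[s_0]_Z$ are unmarked, and so is
$[s_0]_{YZ}$ by (S2). For (A3), this says that $w_0\notin M_f$. For (A2), it
says that
\begin{equation}\label{forbidden}
\text{no marked assignment has both a rule and its source on.}
\end{equation}
Let $H=\pi(e,p_0)$. Since some rule has a source other than $p_0$,
\eqref{forbidden} shows that $[s_0]_H$ is unmarked. By (A1),
$[s_0]_{D\setminus H}$ contains a mark, so $M_{p_0}\neq\emptyset$.

Let $\delta=(p,q,U,V)$ be a rule. Applying (S1) for (A4) to assignments of
the form $(\bar0,w)$ shows that $B$ satisfies (S1) for $\sci UV$. Let
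$w\in\Diamond_{UV}M_p$ and $s=(\bar0,w)$. Then $s\in R$, and
$[s]_{Y_\delta Z_\delta}$ contains a mark. Both $\delta$ and $p$ are on
throughout $[s]_{Y_\delta}$, so this class is unmarked by \eqref{forbidden}.
Hence there is a marked $m\sim_{Z_\delta}s$. The indices $e$, $p$, and $q$
are on in $m$, and $m{\restriction}W\sim_V w$. This proves \eqref{rule}.

\medskip\noindent\textbf{From a solution to a counterexample.}
Given a solution, let $R=\{0,1\}^{C_a\cup C_b}\times B$. Mark an assignment
with $W$-part $w$ iff all of the following conditions hold.
\begin{itemize}
\item[(M1)] Some variable of $C_a$ has the value $1$.
\item[(M2)] Some variable of $C_b$ has the value $1$, or $w\ne w_0$.
\item[(M3)] No rule is on together with its source.
\item[(M4)] For each state $q$, if $e$ and $q$ are on, then $w\in M_q$.
\end{itemize}
Condition (S1) holds for all atoms of $\Sigma$. Indeed, only the atoms (A4)
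can have variables of $W$ on both sides, and for these we use the assumption
on $B$.

We check (S2) for $\sci YZ\in\Sigma$. Let $s\sim_{YZ}m$ with $s\in R$ and $m$
marked, and let $w=s{\restriction}W$. Write $s^Y$ for the result of setting
the control variables of $Y$ to $1$ in $s$, and define $s^Z$ likewise. Thus
$s^Y\in[s]_Y$ and $s^Z\in[s]_Z$.

\emph{Atoms (A1).} Here $Z=D\setminus H$. Replace the $W$-part of $s^Z$ by an
element of $M_{p_0}$. In the result, only $e$ and $p_0$ can be on, and both
variables of some pair $\pi(k)$ have the value $1$. Hence it is marked.

\emph{Atoms (A2).} Since $m$ satisfies (M3), some variable of $\pi(\delta,p)$
has the value $1$ in $s$. In both $s^Y$ and $s^Z$, the index $e$ is off and
at most one index is on, so (M3) and (M4) hold. If that variable is in $C_b$,
then $s^Y$ is marked, since $s^Y(a_e)=1$. If it is in $C_a$, then $s^Z$ is
marked, since $s^Z(b_e)=1$.

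\emph{Atom (A3).} In $s^Y$ and $s^Z$, only $e$ and $f$ can be on, and both
assignments agree with $m$ on $\pi(e,f)\cup W$. Hence they satisfy (M3) and
(M4). Also, $s^Y$ satisfies (M1) and $s^Z$ satisfies (M2). If $s^Y$ violated
(M2) and $s^Z$ violated (M1), then $e$ and $f$ would be on in $m$, and
$w=w_0$. By (M4) for $m$, this contradicts $w_0\notin M_f$.

\emph{Atoms (A4).} Conditions (M1) and (M2) hold in $s^Y$ because of
$\pi(q)$, and in $s^Z$ because of $\pi(\delta)$, whatever the $W$-part is. If
$p$ is off in $s$, then only $e$ and $\delta$ can be on in $s^Y$, so $s^Y$ is
marked. If $e$ is off in $s$, then only $p$ and $q$ can be on in $s^Z$, so
$s^Z$ is marked. Otherwise, $e$ and $p$ are on in $m$, so
$w\in\Diamond_{UV}M_p$. By \eqref{rule}, there is $w'\in M_p\cap M_q$ with
$w'\sim_V w$. Replace the $W$-part of $s^Z$ by $w'$. The result lies in
$[s]_Z$, and only $e$, $p$, and $q$ can be on in it, so it is marked.

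Thus $\Sigma$ holds. The assignment $(\bar1,w_0)$ is marked, so (M1) and (M2)
show that $\tau$ violates (S2) at $(\bar0,w_0)$. By Theorem \ref{char}, we
have $\Sigma\not\models_{\Bi}\tau$ even if $B$ is infinite.
\end{proof}

\subsection{Simulating Lossy Channels}

\begin{lemma}\label{simulate}
From a lossy channel system and a control state $q_{\rm acc}$, one can
construct in polynomial time a constraint system that has a solution iff
$q_{\rm acc}$ is unreachable.
\end{lemma}
\begin{proof}
We first replace the channels by lossy stacks in the standard way. Keep each
channel on a stack with the oldest letter on top, and add one auxiliary
stack. Every stack first receives a bottom marker. Reading is popping. To
write $\gamma$, move the letters one at a time to the auxiliary stack until
the marker is popped, and push the marker and $\gamma$. Then move the letters
back until the auxiliary marker is popped, and restore that marker. Losing a
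letter during this routine amounts to losing it from the channel, and losing
a marker can only block later steps.

We may therefore start from an automaton with $n$ lossy stacks over a
nonempty alphabet $\Theta$. The stacks are initially empty, the initial state
is $q_{\rm in}$, and each transition pushes or pops a given letter at the
right end of one stack. Let $\#\notin\Theta$, and put
\[
W_i=\{x_{i,\gamma}:\gamma\in\Theta\cup\{\#\}\},\qquad
W=W_1\cup\dots\cup W_n,\qquad
\Diamond_{i,\gamma}=\Diamond_{W_i\setminus\{x_{i,\gamma}\}}.
\]
Consider the following requirements on $B$, $w_0$, and sets $M_q\subseteq B$
indexed by the states of the automaton.
\begin{itemize}
\item[(C1)] $B=B_1\times\dots\times B_n$, where $B_i$ is a relation over
$W_i$.
\item[(C2)] $w_0\notin M_{q_{\rm in}}$ and $M_{q_{\rm acc}}=B$.
\item[(C3)] $\Diamond_{i,\#}\Diamond_{i,\gamma}M_p\subseteq M_q$ for each
transition from $q$ to $p$ that pushes $\gamma$ on stack $i$.
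\item[(C4)] $M_p\subseteq\Diamond_{i,\#}\Diamond_{i,\gamma}M_q$ for each
transition from $q$ to $p$ that pops $\gamma$ from stack $i$.
\end{itemize}

These requirements can be expressed by a constraint system with additional
states. For (C1), use the rules $(r,r',W_i,W\setminus W_i)$ with new states
$r$ and $r'$, whose sets may be taken empty. For (C2), let $f=q_{\rm in}$ and
use the rule $(p_0,q_{\rm acc},W,\emptyset)$ with a new state $p_0$, whose
set may be taken to be $B$. By naming the inner $\Diamond$-term with a new
state, each instance of (C3) splits into two inclusions of the form
$\Diamond_UM_p\subseteq M_q$, and each instance of (C4) into two of the form
$M_p\subseteq\Diamond_VM_q$. With a further new state $r$ for each inclusion,
we express
\begin{align*}
\Diamond_UM_p\subseteq M_q&\quad\text{by the rules }
(p,r,\emptyset,\emptyset)\text{ and }(r,q,U,\emptyset),\\
M_p\subseteq\Diamond_VM_q&\quad\text{by the rules }
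(p,r,\emptyset,\emptyset)\text{ and }(r,q,\emptyset,V).
\end{align*}
The rules imply the inclusions. Conversely, given the inclusions, the rules
hold with $M_r=\Diamond_UM_p$ and $M_r=\Diamond_VM_q$, respectively. It
remains to show that (C1)--(C4) can be met iff $q_{\rm acc}$ is unreachable.

For $v,v'\in B_i$, write $v\to_\gamma v'$ if some element of $B_i$ agrees
with $v$ on $x_{i,\#}$ and with $v'$ on $x_{i,\gamma}$. This relation is
reflexive. Under (C1), we have $w\in\Diamond_{i,\#}\Diamond_{i,\gamma}N$ iff
a step $\to_\gamma$ in the $i$th component takes $w$ into $N$.

Suppose that (C1)--(C4) hold. For $u=\gamma_1\cdots\gamma_k$, let $N_i(u)$ be
the set of elements of $B_i$ that can be reached from $w_0{\restriction}W_i$
by the successive steps $\to_{\gamma_1},\dots,\to_{\gamma_k}$. By
reflexivity, $N_i(u)$ is nonempty, and $N_i(u')\subseteq N_i(u)$ if $u'$ is a
subword of $u$. We claim that each reachable configuration
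$(q,u_1,\dots,u_n)$ satisfies
\[
\bigl(N_1(u_1)\times\dots\times N_n(u_n)\bigr)\cap M_q=\emptyset .
\]
This holds initially by (C2), and losses preserve it. Consider a transition
from $q$ to $p$, and suppose that the product after the transition contains
some $w\in M_p$. If the transition pushes $\gamma$ on stack $i$, then $w$ is
reached by a step $\to_\gamma$ in component $i$ from an element of the
previous product. That element is in $M_q$ by (C3). If the transition pops
$\gamma$, then by (C4) such a step takes $w$ to an element of $M_q$, which
lies in the previous product. Both cases contradict the induction hypothesis.
Since $M_{q_{\rm acc}}=B$, the claim shows that $q_{\rm acc}$ is unreachable.

Conversely, suppose that $q_{\rm acc}$ is unreachable. Call the elements of
$\Theta^*\times\{0,1\}$ \emph{points}, and call $u$ the \emph{word} of the
point $(u,j)$. Let $\approx_\#$ be the equivalence relation on points with
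classes $\{(u,0),(u,1)\}$. For $\gamma\in\Theta$, let $\approx_\gamma$ be the
equivalence relation whose non-singleton classes are $\{(u,1),(u\gamma,0)\}$.
Represent a point by the assignment that maps each $x_{i,\gamma}\in W_i$ to
its $\approx_\gamma$-class. This representation is injective, and we let
$B_i$ be its image. From a point with word $u$, every step $\to_\gamma$ leads
to a point whose word is a subword of $u\gamma$, and some step $\to_\gamma$
leads to a point with word $u\gamma$.

Let $B=B_1\times\dots\times B_n$, and let every component of $w_0$ be the
point $(\varepsilon,0)$. Put a tuple of points with words $u_1,\dots,u_n$
into $M_q$ iff $q_{\rm acc}$ is reachable from $(q,u_1,\dots,u_n)$.
Requirements (C1) and (C2) are immediate. Requirement (C3) holds because
pushing $\gamma$ on $u$ and then losing letters can produce any subword of
$u\gamma$. Requirement (C4) holds because popping $\gamma$ from $u\gamma$
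produces $u$.
\end{proof}

\begin{theorem}\label{main}
Let $K$ be a positive, commutative, and multiplicatively cancellative
semiring, and let $T$ be a nonempty set. Over $K^\infty$ and over $\Lin(T)$,
the implication problems for SCIs and for FDs+SCIs are $\HA$-complete.
\end{theorem}
\begin{proof}
By Theorem \ref{transfer}, it suffices to consider $\Bi$. Membership is
Proposition \ref{upper}. Lemmas \ref{encode} and \ref{simulate} give a
polynomial-time reduction from the problem of Theorem \ref{lcs} to
implication for SCIs.
\end{proof}

Hardness passes to every class of atoms that contains the SCIs. In view of
Example \ref{examples}(iii), this limits the results of \cite{hirvonen} as
follows.

\begin{corollary}\label{limit}
There is a positive, commutative, idempotent, and totally zero-min ordered
semiring with three elements over which the implication problems for
FDs+UINDs+SCIs and FDs+UMIs+SCIs are $\HA$-hard.
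\end{corollary}

\section{Non-existence of Finite Axiomatizations}

The calculus of Section \ref{calculus} manipulates traces of unbounded
length. We now show that it cannot be replaced by an axiomatization of the
usual kind.

An axiomatization is here a set of rules $\Lambda\vdash\sigma$, each
consisting of atoms over some finite set $D$. Since saturation is relative to
$D$, a deduction of $\tau$ from $\Sigma$ uses only rules over their own set
$D$ (compare the variable bounded axiomatizations of \cite{hirvonen}). The
arguments of atoms are treated as sets. An axiomatization is
\emph{$\ell$-ary} if its rules have at most $\ell$ premises. Every
axiomatization by finitely many rule schemes, each with a fixed number of
premises, is $\ell$-ary for some $\ell$.

\begin{theorem}\label{noax}
Consider any of the implication problems in Theorem \ref{main}, or either
problem of Corollary \ref{limit} over $\Bi$. No sound and complete
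axiomatization of it, in the above sense, has a multiply recursive set of
rules, and none is $\ell$-ary for any $\ell$.
\end{theorem}
\begin{proof}
There are exponentially many atoms over $D$, and hence doubly exponentially
many possible rules. If the set of rules were multiply recursive, we could
list those over $D$ and compute the closure of $\Sigma$ in multiply recursive
time. This contradicts $\HA$-hardness.

If some $\ell$-ary axiomatization were sound and complete, then so would be
the set of all sound rules with at most $\ell$ premises. We show that this
set is decidable in polynomial time. In such a rule, call two variables
equivalent if they belong to the same arguments of the same atoms. Deleting
all but one variable from each equivalence class does not affect soundness.
Indeed, in a counterexample we can merge the columns of a class into one
column of tuples, and conversely we can add constant columns. A variable in a
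UIND or UMI forms a class by itself and is left unchanged. After the
deletion, the number of variables is bounded in terms of $\ell$, so soundness
can be looked up in a finite table.
\end{proof}

The first assertion also excludes infinite schemes such as the cycle rules of
\cite{hirvonen}, whose instances are easy to recognize.

\begin{remark}
Over $\Bo$, every invalid implication between SCIs has a counterexample with
two assignments \cite{sdpf}. Over $\Bi$, the size of a smallest
counterexample has no multiply recursive bound in $|D|$, since exhaustive
search would otherwise contradict Theorem \ref{main}.
\end{remark}

\section{Conclusion and Open Questions}

Adjoining an infinite weight to a cancellative semiring raises the complexity
of SCI implication from polynomial time to $\HA$-complete. Multiplicative
cancellativity therefore cannot simply be omitted from the tractability and
axiomatizability results for SCIs in \cite{hannula,hirvonen}. We leave the
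following questions open.
\begin{itemize}
\item[(i)] Are the implication problems for FDs+UINDs+SCIs and FDs+UMIs+SCIs
decidable over $\Bi$? For these classes we have proved only the lower bound.
\item[(ii)] Is there a finite positive commutative semiring over which SCI
implication is undecidable?
\item[(iii)] Which algebraic condition characterizes the semirings over which
SCI implication is decidable in polynomial time?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{aj} P.~A. Abdulla and B.~Jonsson. Verifying programs with unreliable
channels. \emph{Information and Computation} 127 (1996), 91--101.

\bibitem{barlag} T.~Barlag, M.~Hannula, J.~Kontinen, N.~Pardal, and
J.~Virtema. Unified foundations of team semantics via semirings. In
\emph{Proc.\ KR}, 2023. arXiv:2303.07926.

\bibitem{beeri} C.~Beeri. On the membership problem for functional and
multivalued dependencies in relational databases. \emph{ACM Transactions on
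Database Systems} 5 (1980), 241--259.

\bibitem{bfh} C.~Beeri, R.~Fagin, and J.~H. Howard. A complete axiomatization
for functional and multivalued dependencies in database relations. In
\emph{Proc.\ SIGMOD}, 1977, 47--61.

\bibitem{cs} P.~Chambart and Ph.~Schnoebelen. The ordinal recursive
complexity of lossy channel systems. In \emph{Proc.\ LICS}, 2008, 205--216.

\bibitem{traces} V.~Diekert and G.~Rozenberg, editors. \emph{The Book of
Traces}. World Scientific, 1995.

\bibitem{fgm} C.~Feier, T.~Gogacz, and F.~Murlak. Answering conjunctive
queries over linear existential rules with transitivity. arXiv:2611.13138,
2026.

\bibitem{gkwz} D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
Non-primitive recursive decidability of products of modal logics with
expanding domains. \emph{Annals of Pure and Applied Logic} 142 (2006),
245--268.

\bibitem{gp} D.~Geiger and J.~Pearl. Logical and algorithmic properties of
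conditional independence and graphical models. \emph{Annals of Statistics} 21
(1993), 2001--2021.

\bibitem{green} T.~J. Green. Containment of conjunctive queries on annotated
relations. \emph{Theory of Computing Systems} 49 (2011), 429--459.

\bibitem{gkt} T.~J. Green, G.~Karvounarakis, and V.~Tannen. Provenance
semirings. In \emph{Proc.\ PODS}, 2007, 31--40.

\bibitem{hannula} M.~Hannula. Conditional independence on semiring relations.
In \emph{Proc.\ ICDT}, 2024. Full version: arXiv:2310.01910.

\bibitem{herrmann} C.~Herrmann. On the undecidability of implications between
embedded multivalued database dependencies. \emph{Information and
Computation} 122 (1995), 221--235. Corrigendum in 204 (2006).

\bibitem{higman} G.~Higman. Ordering by divisibility in abstract algebras.
\emph{Proceedings of the London Mathematical Society} (3) 2 (1952), 326--336.

\bibitem{hirvonen} M.~Hirvonen. Implication problems over positive semirings.
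arXiv:2510.08112. Expanded version of a paper presented at FoIKS 2026.

\bibitem{ky} L.~K\"uhne and G.~Yashfe. On entropic and almost multilinear
representability of matroids. arXiv:2206.03465, 2022.

\bibitem{li} C.~T. Li. Undecidability of network coding, conditional
information inequalities, and conditional independence implication.
\emph{IEEE Transactions on Information Theory} 69 (2023), 3493--3510.

\bibitem{sdpf} Y.~Sagiv, C.~Delobel, D.~S. Parker, and R.~Fagin. An
equivalence between relational database dependencies and a fragment of
propositional logic. \emph{Journal of the ACM} 28 (1981), 435--453.

\bibitem{schmitz} S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory} 8 (2016), Article 3.
arXiv:1312.5686.

\bibitem{ss} S.~Schmitz and Ph.~Schnoebelen. Multiply-recursive upper bounds
with Higman's Lemma. In \emph{Proc.\ ICALP}, 2011, 441--452. Full version:
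arXiv:1103.4399.

\bibitem{simon} I.~Simon. Piecewise testable events. In \emph{Automata Theory
and Formal Languages}, LNCS 33, 1975, 214--222.

\bibitem{zielonka} W.~Zielonka. Notes on finite asynchronous automata.
\emph{RAIRO Informatique Th\'eorique et Applications} 21 (1987), 99--135.

\end{thebibliography}
\end{document}
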